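# PAC Learning with Overlapping-Region Classification Noise and Applications to Decision Tree Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Decatur proved that a concept class learnable by statistical queries remains PAC learnable when the rate of label noise varies over a constant number of known, disjoint regions. Ralaivola, Denis and Magnan extended this to every class learnable with uniform classification noise. We show that these classes tolerate a much more general kind of noise. There may be polynomially many regions, they may overlap arbitrarily, and each example receives the smallest of the unknown rates of the regions containing it. The resulting partition is hidden from the learner and can be any one of exponentially many. Learning still takes polynomial time.

We then consider noise rates determined by a completely unknown decision tree with $s$ leaves on $n$ Boolean attributes. The same classes can be learned to error $\varepsilon$ in time $2^{O(\sqrt{n\log(s/\varepsilon)})}$, up to polynomial factors. We prove a statistical query lower bound of $2^{\Omega(\sqrt{n\log(1/\varepsilon)})}$, which matches for trees of polynomial size when $\varepsilon\le 1/n$. The lower bound also shows that, for statistical query methods, "smallest" cannot be replaced by "largest" in our first result.

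## 1 Introduction

We study learning from mislabelled examples in Valiant's *probably approximately correct* (PAC) model [15]. Under the *classification noise* (CN) of Angluin and Laird [1], all labels are flipped independently with one common probability. Kearns [10] showed that this noise can be tolerated by any algorithm that uses only *statistical queries* (SQ). At the other extreme, each example may have its own rate, subject to a bound below $1/2$ [13]. This is now called Massart noise. Halfspaces can then be learned to an error close to the noise bound [7], but reaching the optimal error takes superpolynomially many statistical queries [4]. We ask how much variation in the rates can be tolerated by *every* class that tolerates uniform noise.

Decatur [6] gave the first answer with *constant-partition classification noise* (CPCN). The labelled examples are divided into $k$ disjoint regions, each with an unknown rate. His main theorem states that SQ learnability implies CPCN learnability. The proof tries all $k$-tuples of rates on a grid, so $k$ must be constant. It handles an unknown partition by trying every candidate, so the candidates must be polynomially many. Ralaivola, Denis and Magnan [12] weakened the hypothesis from SQ learnability to CN learnability, proving CN = CPCN. To our knowledge theirs is the strongest previous result on this model.

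In Section 3 we define *overlapping-region classification noise* (ORCN). The learner knows $k$ regions, which need not be disjoint, and an example has the smallest rate among the regions containing it. One may think of annotators with overlapping areas of competence, where each example goes to the most reliable annotator who can label it. The learner sees neither the reliabilities nor who supplied a label. This model includes known partitions of polynomial size, as well as unknown partitions assembled from a known list of pieces.

Our main theorem, proved in Section 4, is that every CN learnable class is ORCN learnable in time polynomial in $k$. For disjoint regions this follows fairly easily by working on the regions separately, in the spirit of [12]. The difficulty is the overlap. The common refinement can have $2^k$ parts, and the unknown order of the rates can induce $k!$ partitions. Nor can the learner simply check that a set has uniform noise, since unexplained labels of the target may look like noise. We give a greedy procedure that makes progress without any such check.

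In Section 5 the learner is given no regions at all. The rates are determined by an unknown decision tree, or more generally by unknown members of an intersection-closed family. Enumerating partitions takes time $2^{\Omega(n)}$ even for one subcube and its complement. We reduce the exponent to $O(\sqrt{n\log(s/\varepsilon)})$ for trees with $s$ leaves.

In Section 6 we prove lower bounds. For one unknown subcube and two known rates, some SQ learnable class requires exponent $\Omega(\sqrt{n\log(1/\varepsilon)})$. We also show that our main theorem needs a learner that works on all distributions, as the PAC model provides. For a learner that works on just one distribution, Decatur's exponential dependence on $k$ is necessary. Both lower bounds are unconditional, but apply only to algorithms that access labels through statistics.

## 2 PAC, CN and SQ Models

The target is a function $f:X\to\{0,1\}$ from a class $\mathcal F$, and examples are drawn from an arbitrary unknown distribution $D$ on $X$. The parameter $n$ measures the size of the problem. We write $\mathrm{err}(h)=D(h\ne f)$. Logarithms are base 2, and $\varepsilon,\delta,\gamma\in(0,1/2]$.

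A *noise function* is a map $\eta:X\times\{0,1\}\to[0,1/2-\gamma]$. Its example oracle draws $x$ from $D$ and returns $\langle x,y\rangle$, where $y=1-f(x)$ with probability $\eta(x,f(x))$, and $y=f(x)$ otherwise. The learner is given $\varepsilon,\delta,\gamma$. With probability at least $1-\delta$, it must output an efficiently evaluable $h$ with $\mathrm{err}(h)\le\varepsilon$. The class is *CN learnable* if this can be done for every constant noise function in time polynomial in $n,1/\varepsilon,1/\delta,1/\gamma$. We impose the time bounds on the learner and its hypotheses even when we run it on data that violate its assumptions.

An *SQ learner* submits functions $\chi:X\times\{0,1\}\to[0,1]$ and receives $\mathbf E[\chi(x,f(x))]$ to within a tolerance $\tau$. The class is *SQ learnable* if it has such a learner, for all distributions, whose running time and $1/\tau$ are polynomial. Every SQ learnable class is CN learnable [10].

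A *noisy-SQ learner* instead receives $\mathbf E[\chi(x,y)]$ to within $\tau$, where $y$ is the noisy label. It may also draw unlabelled examples. Decatur's simulation is an algorithm of this kind.

## 3 Overlapping-Region Classification Noise

**Definition 1** *Let $\pi_1,\dots,\pi_k$ be subsets of $X\times\{0,1\}$ whose union is the whole space, and let $\eta_1,\dots,\eta_k\in[0,1/2-\gamma]$. The associated ORCN noise function is*
$$\eta(x,b)=\min\{\eta_i:(x,b)\in\pi_i\}.$$

**Definition 2** *A class is* ORCN learnable *if one algorithm, given membership predicates for $\pi_1,\dots,\pi_k$ but not their rates, learns it under every such noise function in time polynomial in $n,k,1/\varepsilon,1/\delta,1/\gamma$. Evaluating a predicate counts as one step.*

CPCN is the case of constantly many disjoint regions. More generally, suppose the noise is constant on the parts of an *unknown* partition, and each part is a union of sets from a known list. Give a listed set the rate of the part containing it, if there is one, and the rate $1/2-\gamma$ otherwise. Definition 1 then gives the original noise function. This covers Decatur's polynomial list of candidate partitions, by pooling their regions. It also covers rates computed by an unknown decision tree of depth $d$, with $k=n^{O(d)}$, by listing all conjunctions of at most $d$ tests on the attributes and the label.

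The model goes beyond such partitions. For example, let $\pi_i$ consist of the examples with $x_i=1$, and add the whole space as a default region. The noise is then computed by a decision list whose order is unknown.

We next give two tools that apply to any noise function. Call $S\subseteq X$ *flat* if both $\eta(\cdot,0)$ and $\eta(\cdot,1)$ are constant on $S$. The first tool learns on a flat set. It equalizes the two rates by adding noise, an idea taken from [12].

**Lemma 1** *Let $\mathcal F$ be CN learnable. There is a procedure which, given a predicate for $S$ and $\lambda,\theta,\delta\in(0,1)$, outputs a list of hypotheses in time polynomial in $n,1/\lambda,1/\theta,1/\gamma,\log(1/\delta)$. If $S$ is flat and $D(S)\ge\lambda$, then with probability at least $1-\delta$ some listed $g$ satisfies $D(g\ne f\mid S)\le\theta$.*

**Proof:** Let $m$ be the CN learner's sample bound for error $\theta$ and failure probability $1/4$. Draw $\lceil 8m/\lambda\rceil$ examples and keep the first $m$ in $S$, abandoning the attempt if there are too few. By Markov's inequality for the waiting time, this happens with probability at most $1/8$. For each $b\in\{0,1\}$ and each multiple $t$ of $1/(8m)$ in $[0,1]$, take a copy of the sample, change each label $b$ to $1-b$ independently with probability $t$, and list the CN learner's output on the result.

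Let $a_0,a_1$ be the rates on $S$ for true labels 0 and 1. By symmetry assume $a_0\le a_1$. With $b=0$, the new rates are $a_0+(1-a_0)t$ and $a_1(1-t)$. They coincide at
$$t^*=\frac{a_1-a_0}{1-a_0+a_1}\in[0,1],$$
and their common value is at most $a_1\le1/2-\gamma$. Replacing $t^*$ by the nearest grid point changes the distribution of the $m$ examples by at most $1/8$ in total variation. The attempt therefore succeeds with probability at least $1-1/8-1/8-1/4=1/2$. Make $\lceil\log(1/\delta)\rceil$ attempts. □

The second tool combines local improvements. Let $L(h)=\Pr[h(x)\ne y]$, which can be estimated from noisy examples. A *patch* for $h$ is a pair $(S,g)$. Applying it gives the hypothesis $h'$ that equals $g$ on $S$ and $h$ elsewhere. Its *gain* is $L(h)-L(h')$. Since
$$\Pr[h(x)\ne y\mid x]=\eta(x,f(x))+\bigl(1-2\eta(x,f(x))\bigr)\mathbf 1[h(x)\ne f(x)],$$
and the coefficient of the indicator lies in $[2\gamma,1]$, we have
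$$L(h)-L(h')\ \ge\ 2\gamma\,D(S\cap\{h\ne f\})-D(S\cap\{g\ne f\}).\tag{1}$$
Building a hypothesis from tested patches is familiar from multi-group learning [8, 14].

**Lemma 2** *Suppose a procedure, given access to $h$ and noisy examples, runs in time $T$ and lists patches, each evaluable in time $T$ from $x$ and $h(x)$. Suppose that whenever $\mathrm{err}(h)>\varepsilon$, with probability at least $1/2$ some listed patch has gain at least a known $\Delta>0$. Then $f$ can be learned to error $\varepsilon$, with probability at least $1-\delta$, in time polynomial in $n,T,1/\Delta,\log(1/\delta)$.*

**Proof:** Start with $h\equiv0$ and perform at most $M=\lfloor2/\Delta\rfloor+1$ stages. In each stage, run the procedure $\lceil\log(2M/\delta)\rceil$ times. Use fresh examples to estimate all the listed gains to within $\Delta/4$, with total failure probability at most $\delta/(2M)$. If some estimate is at least $3\Delta/4$, apply that patch. Otherwise output $h$.

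With probability at least $1-\delta$, all estimates are accurate and every stage with $\mathrm{err}(h)>\varepsilon$ lists a patch of gain at least $\Delta$. Each applied patch then lowers $L\in[0,1]$ by at least $\Delta/2$. So some stage outputs $h$, and at that stage $\mathrm{err}(h)\le\varepsilon$. Every hypothesis is evaluated by applying at most $M$ patches in order. □

## 4 ORCN Learning from CN Algorithms

We now prove the main result.

**Theorem 1** *A concept class is ORCN learnable if and only if it is CN learnable. In particular, every SQ learnable class is ORCN learnable. The running time is polynomial in $n,k,1/\varepsilon,1/\gamma$ and $\log(1/\delta)$.*

**Proof:** CN is the case $k=1$. For the other direction we construct the procedure required by Lemma 2. Its idea is to keep discarding the cell whose labels agree best with $h$. Unless a useful patch has been found, that cell contains few errors of $h$. Set
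$$K=k^2,\qquad \lambda=\frac{\varepsilon}{12K},\qquad \kappa=\frac{\gamma\varepsilon}{4},\qquad \Delta=\lambda\gamma\kappa .$$

Given $h$, do the following for each $b\in\{0,1\}$. For $i,j\in[k]$ define the cell
$$G_{ij}=\{x:(x,b)\in\pi_i\text{ and }(x,1-b)\in\pi_j\}.$$
These cells cover $X$. Initially all $K$ pairs $(i,j)$ are *live*, and $R=\{x:h(x)=b\}$. We write $S_{ij}=G_{ij}\cap R$ for the current $R$. When a pair is *deleted*, it ceases to be live and $S_{ij}$ is removed from $R$. Perform $K$ rounds, each of which deletes one pair:

1. Estimate $D(S_{ij})$ to within $\lambda$ for each live pair. If some estimate is at most $2\lambda$, delete one such pair and end the round.
2. Otherwise, apply Lemma 1 to each live $S_{ij}$, with parameters $\lambda$ and $\theta=\gamma\kappa$. List the patch $(S_{ij},g)$ for every $g$ returned.
3. Estimate $\Pr[y\ne b\mid x\in S_{ij}]$ to within $\kappa/2$ for each live pair. Delete a pair with the smallest estimate.

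There are at most $6K^2$ estimates and calls in all. Give each one fresh examples and failure probability $1/(12K^2)$. If the estimates in Step 1 are accurate, every set used in Steps 2 and 3 has mass at least $\lambda$, so polynomial sample sizes, fixed in advance, suffice. With probability at least $1/2$ nothing fails, and we assume this from now on. Membership in each $S_{ij}$ is decided from $h(x)$ and the region predicates, as Lemma 2 requires.

Suppose that no listed patch has gain at least $\Delta$. We show that $\mathrm{err}(h)\le\varepsilon$. Fix $b$, and write $\varphi(S)=D(f\ne b\mid S)$.

Consider a round that reaches Step 2. Among the live pairs, let $(i,j)$ minimize $(\eta_i,\eta_j)$ lexicographically, and put $S^*=S_{ij}$. The algorithm does not know this pair. We claim that
$$\eta(x,b)\ge\eta_i\ \text{ on }R,\qquad\quad \bigl(\eta(x,b),\eta(x,1-b)\bigr)=(\eta_i,\eta_j)\ \text{ on }S^*.\tag{2}$$
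For $x\in R$, let $i'$ and $j'$ attain the minima defining $\eta(x,b)$ and $\eta(x,1-b)$. Then $x\in G_{i'j'}$. The pair $(i',j')$ is live, since otherwise $x$ would have been removed. Thus $\eta_{i'}\ge\eta_i$, which is the first assertion. If also $x\in G_{ij}$, then $\eta_{i'}\le\eta_i$ and $\eta_{j'}\le\eta_j$ by Definition 1. Lexicographic minimality forces equality in both. This proves (2).

In particular $S^*$ is flat, so Step 2 lists a patch $(S^*,g)$ with $D(g\ne f\mid S^*)\le\gamma\kappa$. If $\varphi(S^*)\ge\kappa$, then by (1) its gain is at least $\lambda(2\gamma\kappa-\gamma\kappa)=\Delta$. Hence $\varphi(S^*)<\kappa$, and (2) gives
$$\Pr[y\ne b\mid S^*]\le\eta_i+\kappa.$$
The set $S$ removed in Step 3 therefore satisfies $\Pr[y\ne b\mid S]\le\eta_i+2\kappa$.

On the other hand, a point of $R$ with $f(x)=b$ has $y\neq b$ with probability at least $\eta_i$, by (2). A point with $f(x)\ne b$ has $y\ne b$ with probability at least $1/2+\gamma\ge\eta_i+2\gamma$. Thus
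$$\eta_i+2\gamma\,\varphi(S)\ \le\ \Pr[y\ne b\mid S]\ \le\ \eta_i+2\kappa ,$$
and so $\varphi(S)\le\kappa/\gamma=\varepsilon/4$.

The sets removed in the $K$ rounds are disjoint, and their union is $\{h=b\}$. Those removed in Step 1 have mass at most $3\lambda$ each. Consequently
$$D(h=b,\ f\ne b)\le3\lambda K+\varepsilon/4=\varepsilon/2 .$$
Summing over $b$ gives $\mathrm{err}(h)\le\varepsilon$. Lemma 2 now applies with $\Delta=\gamma^2\varepsilon^2/(48k^2)$. □

Like Decatur's simulation, the algorithm can be made to keep the hypothesis representation of the original learner. Let $m$ be the CN learner's sample bound for error $\varepsilon$ and failure probability $\delta/3$. Use Theorem 1 to find $h$ with error at most $\delta/(3m)$, with failure probability $\delta/3$. Then run the CN learner on $m$ fresh points labelled by $h$. Except with probability $\delta/3$, all of these labels are correct. The time is polynomial in the sense of Definition 2, so proper learnability is preserved as well.

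## 5 Unknown Decision Tree Partitions

We now let the partition be computed by an unknown decision tree of any depth. The only property of its leaves that we need is that subcubes are closed under intersection.

Let $\mathcal C$ be a family of at most $2^d$ subsets of $X$, with $d\ge1$, that contains $X$ and is closed under intersection. The *closure* of $x_1,\dots,x_r$ is the smallest member of $\mathcal C$ containing them. We assume that membership in the closure of given points can be decided in polynomial time. For the subcubes of $\{0,1\}^n$, together with the empty set, we may take $d=2n$. The closure then fixes the coordinates on which the points agree.

**Theorem 2** *Let $\mathcal F$ be CN learnable. Suppose that, for each label $b$, the domain is a union of at most $s$ unknown members of $\mathcal C$, on each of which $\eta(\cdot,b)$ is constant. Then, given $s$, $\mathcal F$ can be learned in time*
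$$2^{O(\sqrt{d\log(s/\varepsilon)})}\cdot\mathrm{poly}(n,s,1/\varepsilon,1/\gamma,\log(1/\delta)).$$
*In particular, this holds with $d=2n$ when $\eta$ is computed by an unknown decision tree with $s$ leaves that tests the attributes and the true label.*

The proof uses the fact that the closure of a few random points is unlikely to be very small. Hunter, Milojević, Sudakov and Tomon [9] used this argument, with the same balance of parameters, to find large cross-disjoint families of sets.

**Proof:** Intersecting the two covers expresses $X$ as a union of at most $s^2$ flat members of $\mathcal C$. Set
$$\alpha=\varepsilon/s^2,\qquad r=\left\lceil\sqrt{d/\log(1/\alpha)}\right\rceil,\qquad\beta=2^{-(d+1)/r}.$$
In one *trial*, we draw $r$ unlabelled points and let $S$ be their closure. We apply Lemma 1 to $S$ with $\lambda=\alpha\beta$, $\theta=\gamma\alpha\beta$ and failure probability $1/2$, and list all the resulting patches $(S,g)$.

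Suppose $\mathrm{err}(h)>\varepsilon$. For some flat $C\in\mathcal C$, the set $E=C\cap\{h\ne f\}$ has mass at least $\alpha$. With probability at least $\alpha^r$, all $r$ points fall in $E$. Condition on this event. Then $S\subseteq C$, so $S$ is flat. The points are now independent draws from $D(\cdot\mid E)$. The probability that they all lie in some $C'\in\mathcal C$ with $D(C'\mid E)<\beta$ is at most $2^d\beta^r=1/2$. So with probability at least $1/2$ we have $D(S\cap\{h\ne f\})\ge\alpha\beta$. If the call to Lemma 1 also succeeds, (1) gives a patch of gain at least $2\gamma\alpha\beta-\gamma\alpha\beta=\gamma\alpha\beta$.

A trial thus succeeds with probability at least $\alpha^r/4$. Making $\lceil4/\alpha^r\rceil$ trials satisfies the hypothesis of Lemma 2 with $\Delta=\gamma\alpha\beta$. The time bound follows from
$$\alpha^{-r}\le\alpha^{-1}\,2^{\sqrt{d\log(1/\alpha)}},\qquad \beta^{-1}\le2\cdot2^{\sqrt{d\log(1/\alpha)}}.\qquad\square$$

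When $\mathcal F$ is SQ learnable, the algorithms of Theorems 1 and 2 can be implemented as noisy-SQ learners, with the number of queries and the inverse tolerance bounded as the time is. Outside Lemma 1, they use only unlabelled points and estimates of probabilities. In place of Lemma 1, run Decatur's simulation [6, Section 4] on $D(\cdot\mid S)$, with one region for each true label, and list its output for every guess of the two rates. Each statistic it needs is a quotient of two noisy statistics, with denominator $D(S)\ge\lambda$.

## 6 Lower Bounds

Both lower bounds use noise to hide a bias in the target. Wherever positive examples are scarce, false positives make up the difference. The following lemma isolates this step, using the near-orthogonality method of Blum et al. [3]. We say that a learner *succeeds* on an instance if, for every valid way of answering its queries, it reaches error $\varepsilon$ with probability at least $2/3$.

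**Lemma 3** *Let $N\ge6/\varepsilon^2$, and let $D$ be uniform on a set $Z$ with $|Z|\ge N^5$. For each of $N$ indices $\sigma$, let $\mu_\sigma:Z\to[0,1/4]$ have mean at least $4\varepsilon$, and define*
$$\eta_\sigma(x,1)=0,\qquad\eta_\sigma(x,0)=\frac{1/4-\mu_\sigma(x)}{1-\mu_\sigma(x)}\le\frac14 .$$
*Choose bits $f_\sigma(x)$ with means $\mu_\sigma(x)$, 4-wise independently over the pairs $(\sigma,x)$. With probability at least $1-1/N$, the following holds. Every noisy-SQ learner that makes at most $Q$ queries of tolerance at least $\tau$, and succeeds on all instances $(D,f_\sigma,\eta_\sigma)$, has $Q/\tau^2\ge N/6$. The learner may know everything except $\sigma$.*

**Proof:** Let $g_\sigma(x)=\Pr[y=1\mid x]-1/4$ in instance $\sigma$. It equals $3/4$ if $f_\sigma(x)=1$, and $\eta_\sigma(x,0)-1/4$ otherwise. So $|g_\sigma|\le1$, and by the choice of $\eta_\sigma$, each $g_\sigma(x)$ has mean zero over the random bits.

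Take inner products with respect to $D$. For $\sigma\ne\sigma'$, 4-wise independence gives $\mathbf E\langle g_\sigma,g_{\sigma'}\rangle^2\le1/|Z|$. Also, $D(f_\sigma=1)$ has mean at least $4\varepsilon$ and variance at most $1/(4|Z|)$. By Chebyshev's inequality and a union bound,
$$|\langle g_\sigma,g_{\sigma'}\rangle|\le1/N\ \text{ for all }\sigma\ne\sigma',\qquad D(f_\sigma=1)\ge3\varepsilon\ \text{ for all }\sigma,$$
except with probability $N^4/(2|Z|)+N/(4|Z|\varepsilon^2)\le1/N$. The Gram matrix of the $g_\sigma$ then has norm at most 2. Hence every $v:Z\to[-1,1]$ satisfies
$$\sum_\sigma\langle v,g_\sigma\rangle^2\le2.\tag{3}$$

Consider the reference distribution in which $x\sim D$ and, independently, $y=1$ with probability $1/4$. In instance $\sigma$, let the oracle return the reference expectation whenever that is within $\tau$ of the truth, and the truth otherwise. Fix the learner's coins and unlabelled examples, whose distribution does not depend on $\sigma$. Follow the run in which every answer is the reference expectation, and let $h$ be its output.

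For a query $\chi$, the true and reference expectations differ by $\langle\chi(\cdot,1)-\chi(\cdot,0),g_\sigma\rangle$. By (3), all but $2Q/\tau^2$ of the instances produce exactly this run. If $h$ has error at most $\varepsilon$ for $f_\sigma$, then
$$\langle h,g_\sigma\rangle\ge\langle f_\sigma,g_\sigma\rangle-\varepsilon=\tfrac34D(f_\sigma=1)-\varepsilon\ge\varepsilon .$$
By (3) this holds for at most $2/\varepsilon^2$ indices. Averaging over the learner's randomness gives $2N/3\le2Q/\tau^2+2/\varepsilon^2$, and so $Q/\tau^2\ge N/6$. □

The classes below are chosen at random with limited independence. Recall that the values of a random polynomial of degree less than $t$ over a finite field are uniform and $t$-wise independent. All the probabilities we use are dyadic, so fields of characteristic two suffice. Each class is therefore specified by a string of $\mathrm{poly}(n)$ bits, from which its concepts can be evaluated in polynomial time. The noise-free learners receive this string as advice, and the lower bounds hold for learners that know it too.

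**Theorem 3** *There is a constant $c>0$ such that, whenever $2^{-cn}\le\varepsilon\le1/64$, there are a class $\{f_\sigma\}$ over $\{0,1\}^n$, subcubes $C_\sigma$ and a distribution $D$ with the following properties.*

1. *The class is SQ learnable on every distribution, to every error $\varepsilon'$, with time and inverse tolerance bounded by a fixed polynomial in $n$ and $1/\varepsilon'$.*
2. *Let the noise rate be $0$ on $C_\sigma$ and $1/4$ elsewhere. Every noisy-SQ learner that succeeds under $D$ for all $\sigma$ has $Q/\tau^2\ge2^{c\sqrt{n\log(1/\varepsilon)}}$.*

The construction starts from random sets at the square-root scale, as in the disjointness lower bound of Babai, Frankl and Simon [2]. To make the noise-free learner efficient, we hash the nodes of a prefix tree, a device from group testing [5, 11].

**Proof:** Let $q$ be the power of two in $(n/4,n/2]$, and let $a=\log(1/\varepsilon)\geq 6$. Let $p$ be the power of two with $\sqrt{a/q}\le p<2\sqrt{a/q}$. Put $\ell=\lfloor pq/100\rfloor$ and $N=2^\ell$. Since $a\le4cq$, a small enough $c$ ensures that
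$$p\le1/2,\qquad\ell\ge\sqrt{aq}/200\ge3a.$$
In particular $N\ge6/\varepsilon^2$.

*The set system.* Give each nonempty binary string $w$ of length at most $\ell$ a uniform tag $t(w)\in[q]$, $q$-wise independently. For $\sigma\in\{0,1\}^\ell$, let $T_\sigma$ be the set of tags of its nonempty prefixes. Independently of the tags, choose a set $U_z\subseteq[q]$ for each $z\in\{0,1\}^{5\ell}$, $q$-wise independently over $z$. Each $U_z$ contains each element independently with probability $p$.

For $B\subseteq[q]$, say that a nonempty string *survives* $B$ if the tags of all its nonempty prefixes lie in $B$. We need three properties.

(a) If $|B|\le q/16$, fewer than $q$ strings survive $B$.

(b) If $|B|>q/16$, fewer than $q$ values of $z$ have $U_z\cap B=\emptyset$.

(c) For each $\sigma$, at least a $16\varepsilon$ fraction of the $z$ have $U_z\cap T_\sigma=\emptyset$.

If (a) fails, some subtree consisting of the root and $q$ other nodes has all its tags in a set $B$ of size at most $q/16$. The number of such subtrees is a Catalan number, at most $4^{q+1}$. So (a) fails with probability at most $2^q4^{q+1}16^{-q}=4\cdot2^{-q}$.

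If $|B|>q/16$, a given $U_z$ misses $B$ with probability at most $2^{-pq/16}\le2^{-6\ell}$. So (b) fails with probability at most $2^q(2^{5\ell})^q2^{-6\ell q}\le2^{-q}$.

Finally, fix the tags. Since $p\ell\le p^2q/100\le a/25$, a given $U_z$ misses $T_\sigma$ with probability at least
$$(1-p)^\ell\ge4^{-p\ell}\ge\varepsilon^{2/25}\ge32\varepsilon.$$
By Chebyshev's inequality, (c) fails with probability at most $N/(4N^5(16\varepsilon)^2)\le1/N$. These three failure probabilities sum to less than 1, so we may fix a choice satisfying (a), (b) and (c).

*The class.* Write an example as $(z,u)\in\{0,1\}^{5\ell}\times\{0,1\}^q$, ignoring any remaining attributes. Choose 4-wise independent bits $e(\sigma,z)$ of mean $1/4$, and define
$$f_\sigma(z,u)=e(\sigma,z)\cdot\mathbf 1[U_z\cap T_\sigma=\emptyset],\qquad C_\sigma=\{(z,u):u_i=0\text{ for all }i\in T_\sigma\}.$$
Under $D$, the string $z$ is uniform, $u$ is the indicator vector of $U_z$, and the remaining attributes are zero. On the $N^5$ points of the support, the noisy labels are distributed exactly as in Lemma 3 with $\mu_\sigma=\frac14\mathbf 1_{C_\sigma}$. By (c), $\mu_\sigma$ has mean at least $4\varepsilon$. So for some choice of the bits, every successful learner has
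$$Q/\tau^2\ge N/6\ge2^{\ell/2}\ge2^{\sqrt{an}/800}.$$
This proves part 2.

*The noise-free learner.* Now let the distribution be arbitrary, let $f=f_\sigma$, and use tolerance $\xi=\varepsilon'/(5q)$. For each $i\in[q]$, estimate $\Pr[f=1,\ i\in U_z]$. Let $B$ be the set of $i$ whose estimates are at most $\xi$. The true probability is zero for $i\in T_\sigma$, so $T_\sigma\subseteq B$. It is at most $2\xi$ for $i\in B$, so
$$\Pr[f=1,\ U_z\cap B\ne\emptyset]\le2q\xi.\tag{4}$$

Suppose $|B|\le q/16$. By (a), a search from the root finds all surviving strings in polynomial time, and $\sigma$ is among them. Estimate the error of the concept indexed by each survivor of length $\ell$, and output the best. Its error is at most $2\xi\le\varepsilon'$.

Suppose instead $|B|>q/16$. By (b) and (4), all but $2q\xi$ of the positive mass lies on fewer than $q$ values of $z$. We find the heavy values by extending prefixes one bit at a time. Keep a prefix $w$ if the estimate of $\Pr[f=1,\ z\text{ begins with }w]$ exceeds $2\xi$. Every kept prefix has positive mass above $\xi$, so at most $1/\xi$ are kept at each length. Every $z$ with positive mass above $3\xi$ is found. Output the indicator of the kept strings of length $5\ell$. As $f$ depends only on $z$, this hypothesis has no false positives. Its error is at most $2q\xi+3q\xi=\varepsilon'$. This proves part 1. □

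The noise in Theorem 3 is computed by a decision tree with at most $n+1$ leaves. Thus, for trees with $n+1\le s\le\mathrm{poly}(n)$ leaves and $2^{-cn}\le\varepsilon\le1/n$, the exponent in Theorem 2 is optimal for noisy-SQ learners up to a constant factor. For constant $\varepsilon\le 1/64$, a factor of $O(\sqrt{\log n})$ remains between the two exponents.

The same noise also arises from Definition 1 with the minimum replaced by a maximum. Take the whole space with rate 0, and the regions $\{u_i=1\}$ with rate $1/4$ for $i\in T_\sigma$ and rate 0 otherwise. So that variant of the model cannot in general be learned with polynomially many statistics of inverse polynomial tolerance.

Our last result concerns the use of conditional distributions in Theorem 1. Decatur's simulation keeps $D$ fixed, and takes time $n^{O(k)}$ when the other parameters are polynomial. No statistical query simulation that works for distribution-specific learners can improve the order of this exponent.

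**Theorem 4** *Let $n$ and $k\le\sqrt n$ be powers of two, with $n$ sufficiently large. There is a class over $\{0,1\}^n$ that can be learned exactly under the uniform distribution, in polynomial time, from $k$ statistical queries of tolerance $1/(64kn)$. There is also a known partition into $k+1$ regions such that, with unknown rates at most $1/4$, every noisy-SQ learner reaching error $1/32$ under the uniform distribution has $Q/\tau^2\ge n^k/6$.*

**Proof:** Divide the cube into $k$ equal blocks by the first $\log k$ attributes. For $\sigma\in\{0,\dots,n-1\}^k$, let $\mu_\sigma=1/8+\sigma_i/(8n)$ on block $i$. Put $N=n^k$. For large $n$, each block has at least $N^5$ points. Choose the $f_\sigma$ as in Lemma 3, with $\varepsilon=1/32$. The noise is constant on the positively labelled examples, and on the negatively labelled examples of each block. The lower bound therefore holds with probability at least $1-1/N$.

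By Chebyshev's inequality, the fraction of positives of every $f_\sigma$ in every block is within $1/(32n)$ of its mean, except with probability $kN\cdot256n^2/N^5\le256/N$. Fix a choice for which both conclusions hold. A noise-free query of tolerance $1/(64kn)$ gives the fraction of positives in block $i$ to within $1/(64n)$, and hence gives $\mu_\sigma$ on that block to within $3/(64n)$. The possible values are $1/(8n)$ apart, so rounding recovers $\sigma_i$. □
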